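# Which commodity exchanges are exact gradient processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a process of mutually advantageous exchanges follows, up to speed, the gradient of one fixed function of the allocation. Utility functions are smooth, with negative definite Hessians, and each agent's trades may be measured by any metric that depends only on his own characteristics. The Malinvaud–Drèze–de la Vallée Poussin (MDP) process turns out to have this property in every economy, whatever the income effects, and we give the function explicitly. With at least three agents and three commodities, a converse holds. Every smooth monotone process that depends only on marginal rates of substitution and has this property in all economies is of MDP type: it distributes a surplus in constant shares by means of a fixed numeraire basket. Malinvaud's normalized gradient process is thereby excluded. In the same dimensions, if a process may depend on marginal utilities, exactly three kinds of price normalization are possible: linear, Euclidean and Lorentzian.

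## 1. Introduction

Three dynamic processes for a pure exchange economy were related to the gradient projection method by d'Aspremont and Tulkens (1980). The first, "WMP," climbs a fixed weighted sum of utilities, but may harm some agent on the way. The other two, "M70" (Malinvaud 1970–1971) and "MDP" (Malinvaud 1972; Drèze and de la Vallée Poussin 1971), harm nobody. However, they are obtained as gradient projections only for a welfare problem that is respecified at every instant. We ask whether this respecification is needed. Can a process that harms nobody follow the gradient of one fixed function, and if so, which processes do? We call them *exact* gradient processes.

The answer depends on how lengths are measured. If every Riemannian metric is allowed, the question has little content. Away from its equilibria, any differential system with a strict Lyapunov function is a gradient system for some metric (Bárta et al. 2012; see Brooks and Maas 2022 for the equilibria). But such a metric is built from the whole economy. We require instead that it be *decentralized*: the squared length of a reallocation is a sum of individual terms, each depending only on one agent's trade, bundle and utility function.

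Section 2 gives the definitions. Section 3 shows that, with three or more agents, the Euclidean metric admits a suitable function only in very special economies, and that a decentralized metric which always admits one must be built on the Hessians of the utility functions. In Section 4 we find that, in such a metric, the MDP process is the steepest descent of its own surplus multiplied by a product of powers of the marginal utilities of the numeraire.[1] Sections 5 and 6 give the converse results, for at least three agents and three commodities. Proposition 5 finds all the possible price normalizations. Proposition 6 shows that, among processes using only marginal rates of substitution, those of MDP type are the only exact ones. Section 7 comments on these results and on their limits.

[1] The Hessian of a utility function was used as a metric by Salamon et al. (1987). Gradient flows in Hessian metrics are studied by Alvarez et al. (2004), who characterize these metrics by a different integrability property, that the fields x − a be gradients. It is also a standard fact that the Euclidean gradient of a concave f is the gradient of −½‖∇f‖² in the metric −∇²f; this contains the quasi-linear case of Section 4. We know of no earlier statement of the general case, or of the converse results.

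## 2. Processes, metrics and potentials for a pure exchange economy

There are $n\ge2$ agents and $m\ge 2$ commodities. "Smooth" means $C^\infty$, and positive definite matrices are symmetric. Let $\mathcal U$ be the set of functions $u:\mathbb R^m_{++}\to\mathbb R$ such that:

(i) $u$ is smooth and its Hessian $\nabla^2u$ is negative definite (*differentiability* and *convexity*);

(ii) $\nabla u\gg0$ (*monotonicity*);

(iii) $u(x^k)\to-\infty$ whenever $x^k$ converges to a boundary point of the orthant (*boundary* condition).

An *economy* consists of $u_1,\dots,u_n\in\mathcal U$ and resources $\omega\gg0$. Its feasible allocations and reallocations form the sets
$$X=\Big\{x\in(\mathbb R^m_{++})^n \,\Big|\, \sum_i x_i=\omega\Big\},\qquad H=\Big\{z\in(\mathbb R^m)^n\,\Big|\,\sum_i z_i=0\Big\}.$$
Let $Y=(\mathbb R^m_{++})^n$ be the set of profiles $y=(y_1,\dots,y_n)$ of marginal utilities, and define $\mu:X\to Y$ by $\mu(x)_i=\nabla u_i(x_i)$. Let $\Delta\subset Y$ consist of the profiles whose components are all proportional. The efficient set is $X^*=\mu^{-1}(\Delta)$. The *compensated* reallocations at a profile $y$ form the space
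$$K=\{z\in H\mid y_i\cdot z_i=0\ \ \forall i\}.$$

For $\lambda\gg0$, the function $W_\lambda=\sum_i\lambda_iu_i$ has compact upper level sets in $X$. Its only critical point is its maximizer $x^*(\lambda)$, which is continuous in $\lambda$. These maximizers make up $X^*$, which is therefore connected.

At $x\in X^*$, let $p$ be the common value of the unit gradients $v_i=\nabla u_i/\|\nabla u_i\|$, let $\Pi$ be the orthogonal projection on $p^\perp$, and put $A_i=-\nabla^2u_i/\|\nabla u_i\|$. The differential of $v_i$ is $z\mapsto-\Pi A_iz_i$. Define
$$T=\{z\in H\mid \Pi A_1z_1=\dots=\Pi A_nz_n\}.\tag{1}$$
If $z\in T\cap K$ and $r$ is the common value in (1), then $\sum_i z_i\cdot A_iz_i=r\cdot\sum_iz_i=0$, so $z=0$. Since $\dim K=(n-1)(m-1)$, the $(n-1)(m-1)$ scalar equations $v_1=\dots=v_n$ are independent. Hence $X^*$ is a submanifold of dimension $n-1$, with tangent space $T$.

An *exchange process* is a smooth map $F:Y\to H$ that vanishes on $\Delta$ and is *monotone*:
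$$y_i\cdot F_i(y)\ge0\ \ \forall i,\quad\text{with at least one strict inequality if } y\notin\Delta.\tag{2}$$
In each economy it defines the system $\dot x=F(\mu(x))$.[2] It is *ordinal* if $F(y)$ is unchanged when any $y_i$ is multiplied by a positive number, so that only marginal rates of substitution matter. Two ordinal examples follow, in which bars denote averages over agents, $\pi_{ih}=y_{ih}/y_{i1}$, $\delta_i\geq 0$ and $\sum_i\delta_i=1$.

*M70 Process:*
$$\dot x_i=v_i-\bar v.\tag{3}$$

*MDP Process:*
$$\dot x_{ih}=\pi_{ih}-\bar\pi_h\ \ (h\ne1),\qquad \dot x_{i1}=-\sum_{h\ne1}\pi_{ih}\dot x_{ih}+\delta_i\sigma,\qquad \sigma=\sum_j\sum_{h\ne1}(\pi_{jh}-\bar\pi_h)^2.\tag{4}$$

A *decentralized metric* assigns to each agent $i$ and each $u\in\mathcal U$ a smooth field $G_i^u$ of positive definite $m\times m$ matrices on $\mathbb R^m_{++}$. The dependence on $i$ and on the function $u$ is unrestricted. In an economy we write $G_i=G_i^{u_i}(x_i)$ and
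$$\langle z,z'\rangle=\sum_iz_i\cdot G_iz_i'.$$
The gradient of $W\in C^1(X)$ is the element of $H$ satisfying $\langle\operatorname{grad}W,z\rangle=dW(z)$ for all $z\in H$. For $G_i=I$, it is the usual gradient projection direction.

We call $W\in C^1(X)$ a *monotone potential* if, at each inefficient allocation, $du_i(\operatorname{grad}W)\ge0$ for all $i$, with one inequality strict. We say that $F$ is an *exact gradient process* in a given decentralized metric if every economy has a function $W\in C^1(X)$ whose gradient is a positive multiple of $F(\mu(x))$ at each inefficient $x$. The multiple may vary with $x$, and $W$ may depend on the economy in any way. Such a $W$ is a monotone potential.

The following lemma supplies the economies used below. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 1** *(a) For every $y\in\mathbb R^m_{++}$ and positive definite $A$, some $u\in\mathcal U$ has $\nabla u(\mathbf 1)=y$ and $\nabla^2u(\mathbf 1)=-A$.*

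*(b) If $Z$ and $V$ are $m\times k$ matrices and $Z^\top V$ is positive definite, some positive definite $A$ satisfies $AZ=V$.*

**Proof** For (a), take $\varepsilon>0$ small and
$$u(x)=\varepsilon\sum_h\log x_h+(y-\varepsilon\mathbf 1)\cdot x-\varepsilon\sqrt{\varepsilon^2+(x-\mathbf 1)\cdot(A-\varepsilon I)(x-\mathbf 1)}.$$
The square root is convex, with gradient of norm at most $\|A\|^{1/2}$. So $u\in\mathcal U$, and its derivatives at $\mathbf 1$ are as required.

For (b), take $A=V(Z^\top V)^{-1}V^\top+I-Z(Z^\top Z)^{-1}Z^\top$. It is positive semidefinite and $AZ=V$. If $\xi\cdot A\xi=0$, then $\xi=Zc$ with $V^\top Zc=0$, so $\xi=0$. ■

[2] This is essentially the class of processes considered by Cassese and Pin (2018).

## 3. The gradient projection process for a fixed objective

A monotone potential can exist only if movements along the efficient set are orthogonal to compensated exchanges.

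**Lemma 2** *If an economy has a monotone potential, then at every efficient allocation $T$ is the orthogonal complement of $K$ in $H$ for $\langle\cdot,\cdot\rangle$. In particular,*
$$z\in T\quad\Longrightarrow\quad \Pi G_1z_1=\dots=\Pi G_nz_n.\tag{5}$$

**Proof** Let $W$ be the potential and let $\lambda\gg0$. By symmetry of the metric,
$$dW(\operatorname{grad}W_\lambda)=\sum_i\lambda_i\,du_i(\operatorname{grad}W).$$
This is positive outside $X^*$ and, by continuity, nonnegative everywhere. Every solution of $\dot x=\operatorname{grad}W_\lambda$ remains in a compact set and converges to the only critical point $x^*(\lambda)$. Hence $W(x)\le W(x^*(\lambda))$ for every $x\in X$, with strict inequality if $x\notin X^*$.

Since $\lambda$ is arbitrary, $X^*$ is exactly the set of maximizers of $W$. A solution starting in $X^*$ cannot lower $W$, so it stays in $X^*$. Thus $\operatorname{grad}W_\lambda\in T$ at efficient allocations. As $\lambda$ varies, these vectors span the same space as the $\operatorname{grad}u_i$, namely the orthogonal complement of $K$. That space has dimension $n-1$, so it equals $T$. Finally, $K$ consists of the zero-sum profiles of vectors in $p^\perp$, which gives (5). ■

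For the ordinary gradient projection method, this is very restrictive.

**Proposition 1** *Let $n\ge3$ and $G_i=I$. An economy has a monotone potential if and only if $\nabla u_i(t\omega)$ is proportional to $\omega$ for all $i$ and all $t\in(0,1)$.*

**Proof**

1. *Necessity.* By Lemma 2, $T=\{(c_ip)_i\mid\sum_ic_i=0\}$. As $n\ge3$, this space is spanned by vectors with a zero component, and for these the common value in (1) is zero. So $p$ is constant on the connected manifold $X^*$, and then so is each $\Pi x_i$. For $\bar x\in X^*$, it follows that $X^*$ is an open and closed subset of the convex set $X\cap(\bar x+T)$, hence equal to it.

   Starting from $\bar x$, transfer multiples of $p$ from agent $i$ to another agent until $x_i$ approaches a boundary point $\hat x$. For any $\xi\gg0$, condition (iii) eventually gives $u_i(\xi)>u_i(x_i)$, and so $p\cdot\xi>p\cdot x_i$ by concavity. Hence $p\cdot\hat x\le0$, that is, $\hat x=0$. Every $\bar x_i$, and therefore $\omega$, is thus proportional to $p$. So $X^*$ consists of all the feasible allocations $(t_i\omega)_i$, and the condition follows.

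2. *Sufficiency.* Let $\Pi$ project on $\omega^\perp$, and put $W=-\frac12\sum_i\|\Pi x_i\|^2$. Its gradient has components $\hat x_i-x_i$, where $\hat x_i=x_i-\Pi x_i=t_i\omega$ with $t_i\in(0,1)$. Since $\nabla u_i(\hat x_i)\cdot(\hat x_i-x_i)=0$, strict concavity gives $\nabla u_i(x_i)\cdot(\hat x_i-x_i)>0$ unless $x_i=\hat x_i$. If $x_i=\hat x_i$ for all $i$, then $x$ is efficient. ■

The metric must therefore be adapted to preferences. Call a *normalization* any smooth positive function $\nu$ on $\mathbb R^m_{++}$ that is homogeneous of degree one.

**Proposition 2** *Let $n\ge3$. If every economy has a monotone potential in a given decentralized metric, there are a normalization $\nu$, common to all agents and utility functions, and smooth functions $\gamma_i^u$ such that*
$$G_i^u=-\frac{\nabla^2u}{\nu(\nabla u)}+\gamma_i^u\,\nabla u\,\nabla u^\top.\tag{6}$$

**Proof** Fix a unit vector $p\gg0$. Call a *type* a pair $(u,\xi)$ with $\nabla u(\xi)$ proportional to $p$. Any $n$ types form an efficient allocation of an economy, whose resources are the sum of their bundles, so (5) applies to them. By Lemma 1, every positive definite matrix is the matrix $A$ of some type.

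1. Take a type for agent 1 and a vector $e$ with $\Pi A_1e=0$. Give agent 2 the same type. Then $(e,-e,0,\dots,0)\in T$, and (5) yields $\Pi G_1e=\Pi G_3\,0=0$. Hence $\Pi G_1=L_1\Pi A_1$ for a linear map $L_1$ of $p^\perp$, which may depend on the type. The same holds for every agent.

2. Take arbitrary types for all agents except agent 3, and let $r\in p^\perp$. Put $z_1=A_1^{-1}(r-tp)$, $z_i=A_i^{-1}r$ for $i\ne1,3$, and $z_3=-\sum_{i\ne3}z_i$. For $t$ large, $p\cdot z_3>0$. Then $z_3\cdot(r+t'p)>0$ for $t'$ large, and Lemma 1 provides a type for agent 3 with $A_3z_3=r+t'p$. Now $z\in T$, with common value $r$, so (5) gives $L_1r=L_2r$. As the two agents and their types are arbitrary, all the $L_i$ equal one map $L$, depending only on $p$.

3. The operator $L\,\Pi A\Pi=\Pi G\Pi$ is positive definite on $p^\perp$ for every positive definite $A$. So $L$ is symmetric and commutes with all symmetric operators on $p^\perp$. Therefore $L=c(p)I$ with $c(p)>0$. The symmetric matrix $G-c(p)A$ is annihilated by $\Pi$, and is thus a multiple of $pp^\top$.

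This is (6), with $\nu(y)=\|y\|/c(y/\|y\|)$. To see that $\nu$ is smooth, apply (6) to $u=\sum_h\log x_h$, whose gradient map is a diffeomorphism of the orthant. Smoothness of the $\gamma_i^u$ follows. ■

We call (6) with $\gamma_i^u=0$ the *Hessian metric normalized by $\nu$*.

## 4. The "MDP" process as an exact gradient process

Given a normalization, write $\nu_i=\nu(y_i)$ and $p_i=y_i/\nu_i$. The personal prices $p_i$ lie on the surface $P=\{p\gg0\mid\nu(p)=1\}$. To a map $F:Y\to H$ we associate a differential form on $Y$, which does not depend on the economy:
$$\theta_F=\sum_i\frac{F_i\cdot dy_i}{\nu_i}=\sum_iF_i\cdot dp_i+\sum_i(p_i\cdot F_i)\,d\log\nu_i.\tag{7}$$

**Lemma 3** *Suppose that $d\Phi=\kappa\,\theta_F$, with $\Phi\in C^1(Y)$ and $\kappa>0$. Then, in every economy, $W=-\Phi\circ\mu$ has gradient $\kappa F$ in the Hessian metric normalized by $\nu$.*

**Proof** For $z\in H$, $dW(z)=-\kappa\sum_iF_i\cdot\nabla^2u_i\,z_i/\nu_i=\langle\kappa F,z\rangle$, and $\kappa F\in H$. ■

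It is convenient to treat (4) within a larger family. Choose a numeraire basket $b\ge0$, $b\ne0$, and let $\nu(y)=b\cdot y$. The deviations $\zeta_i=p_i-\bar p$ form an element $\zeta$ of the space
$$D=\Big\{\zeta\in(b^\perp)^n\,\Big|\,\sum_i\zeta_i=0\Big\}.$$
A *surplus function* is a function $\sigma$ on $D$ that is positively homogeneous of degree two, and is smooth and positive outside the origin. Let $s\in D$ be one half of its Euclidean gradient. Given constant shares $\delta_i\ge0$ with sum one, define
$$M_i=s_i+(\delta_i\sigma-p_i\cdot s_i)\,b.\tag{8}$$
By Euler's identity, $\sum_ip_i\cdot s_i=\sum_i\zeta_i\cdot s_i=\sigma$. Hence $\sum_iM_i=0$. Moreover $p_i\cdot M_i=\delta_i\sigma$.

An exchange process is *of MDP type* if, for some $(b,\sigma,\delta)$, it is a positive multiple of $M$ at every profile outside $\Delta$. System (4) is the case $b=(1,0,\dots,0)$, $\sigma=\|\zeta\|^2$.

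**Proposition 3** *For all $n,m\ge2$, every process of MDP type is an exact gradient process in the Hessian metric normalized by $b\cdot y$. Precisely, if $\kappa=\prod_j(b\cdot\nabla u_j)^{2\delta_j}$, then $W=-\frac12\kappa\sigma$ has gradient $\kappa M$.*

**Proof** Since $b\cdot dp_i=0$ and $\sum_is_i=0$, we have $\sum_iM_i\cdot dp_i=\sum_is_i\cdot d\zeta_i=\frac12d\sigma$. Thus (7) becomes
$$\theta_M=\tfrac12d\sigma+\sigma\sum_i\delta_i\,d\log\nu_i=\kappa^{-1}d\big(\tfrac12\kappa\sigma\big).\tag{9}$$
The function $\sigma$ is $C^1$, so Lemma 3 applies. ■

**Corollary 1** *Along every solution of (4), the quantity*
$$\prod_j\Big(\frac{\partial u_j}{\partial x_{j1}}\Big)^{2\delta_j}\ \sum_i\sum_{h\ne1}(\pi_{ih}-\bar\pi_h)^2$$
*is strictly decreasing as long as the allocation is inefficient.*

Indeed, its derivative is $-2\kappa\langle\dot x,\dot x\rangle$. This holds for every choice in $\mathcal U$ of the functions representing the preferences.

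## 5. The "M70" process and the three normalizations

The M70 process rests on the normalization $\|y\|$. More generally, let $\nu(y)=(y\cdot Qy)^{1/2}$, where the symmetric matrix $Q$ satisfies $y\cdot Qy>0$ on the orthant. We consider two cases:

- $\nu$ is *Euclidean* if $Q$ is positive definite, and we then put $\epsilon=1$;
- $\nu$ is *Lorentzian* if $Q$ has one positive and $m-1$ negative eigenvalues, and we then put $\epsilon=-1$.

An example of the second kind is $\nu(y)^2=\sum_{h\ne k}y_hy_k$.

**Proposition 4** *For all $n,m\ge2$ and every Euclidean or Lorentzian $\nu$,*
$$F_i=\epsilon\,\nu_i\sum_j\nu_j\,Q(p_i-p_j)\tag{10}$$
*is an exchange process, and it is an exact gradient process in the Hessian metric normalized by $\nu$.*

**Proof** Clearly $\sum_iF_i=0$, and $F=0$ on $\Delta$. For distinct $p,q\in P$,
$$p\cdot Q(p-q)=\tfrac12(p-q)\cdot Q(p-q).\tag{11}$$
This has the sign of $\epsilon$. In the Lorentzian case, the reason is that $p-q$ is $Q$-orthogonal to $p+q$, on which the form is positive. So every agent gains outside $\Delta$. Finally,
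$$\Phi=\epsilon\sum_{i<j}(\nu_i\nu_j-y_i\cdot Qy_j)$$
satisfies $\nu_i\,\partial\Phi/\partial y_i=F_i$, and Lemma 3 applies with $\kappa=1$. ■

For $Q=I$, system (10) is a weighted version of M70, in which agent $i$ has weight $\|\nabla u_i\|$. When $n=2$ the weights affect only the speed, so the M70 process itself is then exact.

To show that no other normalization is possible, we first transfer the integrability condition from individual economies to the space $Y$.

**Lemma 4** *Let $n,m\ge3$, and let $F$ be an exact gradient process in a metric of the form (6). Then $\theta=\theta_F$ satisfies $\theta\wedge d\theta=0$.*

**Proof**

1. *The condition in one economy.* By (6), the smooth form $\alpha=\langle F,\cdot\rangle$ on $X$ is
$$\alpha=-\mu^*\theta+\sum_i\gamma_i\,(y_i\cdot F_i)\,du_i.\tag{12}$$
Outside $X^*$ we have $\ker\alpha=\ker dW$. The flows of smooth vector fields lying in $\ker\alpha$ preserve $W$, and so do the commutators of these flows. Hence $\ker\alpha$ is closed under Lie brackets, that is, $d\alpha$ vanishes on $\ker\alpha$. The last sum in (12) and its exterior derivative both vanish on $K$. Therefore
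$$z,z'\in K,\quad\theta(\mu_*z)=\theta(\mu_*z')=0\quad\Longrightarrow\quad d\theta(\mu_*z,\mu_*z')=0.\tag{13}$$

2. *Varying the Hessians.* Fix a profile $y$ with no two components proportional, and let $N=\ker\theta$ at $y$. Regarded as a tangent vector, $y$ has $\theta(y)>0$, by (2).

   The map $z\mapsto z_i$ sends $K$ onto $y_i^\perp$, because $y_j^\perp+y_k^\perp=\mathbb R^m$ for two other agents $j,k$. As $\dim y_i^\perp\ge2$, a generic pair $z,z'\in K$ has $z_i$ and $z_i'$ linearly independent for all $i$. Fix such a pair and define the linear space
$$E=\{(w,w')\in N\times N\mid z_i\cdot w_i'=z_i'\cdot w_i\ \ \forall i\}.$$

   On $E$, the $2\times2$ matrices $[z_i,z_i']^\top[w_i,w_i']$ are symmetric. They are positive definite at $(z-ay,\,z'-a'y)$, where $a,a'$ are chosen to put both vectors in $N$. So they are positive definite on a nonempty open subset of $E$. For $(w,w')$ in this subset, Lemma 1 gives an economy and an allocation with $\mu(x)=y$, $\mu_*z=-w$ and $\mu_*z'=-w'$. By (13), $d\theta(w,w')=0$. Being a polynomial identity, this holds on all of $E$.

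3. *Conclusion.* Let $V=\{v\mid z_i\cdot v_i=0\ \forall i\}$, and define $V'$ likewise from $z'$. Each $w\in N$ can be completed to a pair $(w,w')\in E$: solve the $n$ equations for $w'$, then subtract a multiple of $y$. For $v\in V\cap N$, the pair $(w,w'+v)$ is also in $E$, so $d\theta(w,v)=0$. By symmetry, the same holds for $v\in V'\cap N$.

   Now $V+V'=(\mathbb R^m)^n$, and $V\cap V'$ contains $y\notin N$. Hence $N=(V\cap N)+(V'\cap N)$, and $d\theta$ vanishes on $N$. So $\theta\wedge d\theta=0$ on a dense set of profiles, and therefore everywhere. ■

**Proposition 5** *Let $n,m\ge3$. If some exchange process is an exact gradient process in a decentralized metric, then the metric has the form (6), and $\nu$ is linear, Euclidean or Lorentzian. Every normalization of these three kinds occurs.*

**Proof** The last assertion follows from Propositions 3 and 4, and the form (6) from Proposition 2. Let $F$ be the process, and let $Q(y)$ be the Hessian of $\frac12\nu^2$.

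1. *Two consequences of feasibility.* For $a\in\mathbb R^m$, let $V_a$ be the vector field on $Y$ with components $\nu(y_i)a$. Then $\theta(V_a)=a\cdot\sum_iF_i=0$. By Lemma 4, $\theta$ also annihilates the iterated brackets of these fields outside $\Delta$. Their $i$th components, with all functions evaluated at $y_i$, are
$$[V_a,V_c]_i=\nu\,\{(a\cdot\nabla\nu)\,c-(c\cdot\nabla\nu)\,a\},$$
$$[V_e,[V_a,V_c]]_i=\nu\,\{(a\cdot Qe)\,c-(c\cdot Qe)\,a\}.$$
Applying $\theta$, we obtain
$$\sum_i\nabla\nu(y_i)\wedge F_i=0,\qquad\sum_iQ(y_i)e\wedge F_i=0\quad\forall e\in\mathbb R^m.\tag{14}$$

2. *Two groups.* Take a nonempty proper set $S$ of agents and distinct $p,q\in P$. Consider the profile with $y_i=p$ in $S$ and $y_i=q$ outside $S$, and put $F_S=\sum_{i\in S}F_i$. By (2) and (14),
$$(p-q)\cdot F_S>0,\qquad\nabla\nu(p)-\nabla\nu(q)\in\mathbb RF_S,\qquad\operatorname{range}\big(Q(p)-Q(q)\big)\subset\mathbb RF_S.\tag{15}$$

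3. *$Q$ is constant.* It is homogeneous of degree zero, so by (15) any two of its values differ by a matrix of rank at most one. Since $\pm ff^\top\pm f'f'^\top$ has rank two when $f,f'$ are independent, all its values lie on one line: $Q(y)=Q_0+\tau(y)ff^\top$ with $f\neq0$. Differentiating Euler's identity $\nabla(\frac12\nu^2)=Q(y)y$ gives $(f\cdot y)\,d\tau=0$. So $d\tau=0$ on a dense set, and $\tau$ is constant. Thus $\nu^2=y\cdot Qy$, and $\nabla\nu(p)=Qp$ on $P$.

4. *Rank and signature.* If $Q$ has rank one, $\nu$ is linear. Suppose its rank is at least two. For fixed $p$, the set $\{q\in P\mid Qq=Qp\}$ has empty interior in $P$, since otherwise $Q$ would map an open cone into a line. Outside this set, (15) gives $F_S\in\operatorname{range}Q$. By continuity, this holds for all $q$.

   If $Qk=0$ with $k\ne0$, then $q=p+tk$ lies in $P$ for small $t\neq 0$, and $(p-q)\cdot F_S=0$, contrary to (15). So $Q$ is nonsingular, and
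$$F_S\text{ is a nonzero multiple of }Q(p-q).\tag{16}$$
   In particular $(p-q)\cdot Q(p-q)\ne0$. No $k\ne0$ can then satisfy $k\cdot Qp=k\cdot Qk=0$, for $q=p+tk$ would again lie in $P$. So $Q$ is definite on $(Qp)^\perp$, while $p\cdot Qp=1$. Hence $\nu$ is Euclidean or Lorentzian. ■

## 6. A characterization of the "MDP" process

The processes (10) use the lengths of the vectors of marginal utilities. If only their directions may be used, a single family remains.

**Proposition 6** *Let $n,m\ge3$. An ordinal exchange process is an exact gradient process in some decentralized metric if and only if it is of MDP type.*

**Proof** Sufficiency is Proposition 3. For necessity, let $\nu$ be given by Proposition 2. On $Y\setminus\Delta$, put
$$g=\sum_ip_i\cdot F_i>0,\qquad\delta_i=\frac{p_i\cdot F_i}{g}\geq 0,\qquad\beta=\frac{\theta_F}{g}.$$
Note that $\Delta$ is a closed submanifold of codimension $(n-1)(m-1)\ge4$.

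1. *The shares are constant.* Let $R_i$ be the vector field generating the rescalings of $y_i$, and let $R=\sum_iR_i$. Then $\beta(R_i)=\delta_i$ and $\beta(R)=1$. By ordinality, $\beta$ is invariant under each rescaling, so Cartan's formula gives
$$d\beta(R_i,\cdot)=-d\delta_i.$$
Summing over $i$, we get $d\beta(R,\cdot)=0$. By Lemma 4, $\beta\wedge d\beta=0$, and contracting with $R$ yields $d\beta=0$. Hence $d\delta_i=0$. Since $Y\setminus\Delta$ is connected, the $\delta_i$ are constants.

2. *The normalization is linear.* Otherwise (16) holds. Evaluating the shares at a two-group profile and using (11), we find
$$\sum_{i\in S}\delta_i=\frac{p\cdot F_S}{(p-q)\cdot F_S}=\frac12$$
for every nonempty proper $S$. This cannot hold for all of $\{1\}$, $\{2\}$ and $\{1,2\}$. So $\nu(y)=b\cdot y$, where $b\ge0$ and $b\ne0$ because $\nu$ is positive.

3. *The surplus function.* By (7), $\beta=\eta+\sum_i\delta_i\,d\log\nu_i$, where $\eta=g^{-1}\sum_iF_i\cdot dp_i$ is a closed form on $P^n$ minus its diagonal. This set is simply connected, since $P^n$ is convex and the diagonal has codimension at least three. Thus $\eta=d\psi$.

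   Because $\sum_iF_i=0$, the function $\psi$ is unchanged by a common translation of the $p_i$. So it is a function of $\zeta$, defined on a convex neighborhood of the origin in $D$, with the origin removed. Moreover,
$$d\psi(\zeta)\,\zeta=g^{-1}\sum_iF_i\cdot(p_i-\bar p)=1.$$
   Hence $\sigma=e^{2\psi}$ is positively homogeneous of degree two, and extends to a surplus function on $D$.

Comparing with (9), we have $\theta_F/g=\theta_M/\sigma$. That is, $F=(g/\sigma)M$. ■

Two mild conditions single out (4) within this family. Call $F$ *regular* if its derivative is nonzero at some point of $\Delta$, and *anonymous* if it commutes with permutations of the agents.

**Corollary 2** *Let $n,m\ge3$, and let $F$ be an ordinal exact gradient process. If $F$ is regular, its surplus function is quadratic. If it is also anonymous, then, up to speed and a linear change of commodity coordinates, it is the MDP process (4) with equal shares.*

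**Proof** Let the derivative of $F$ be nonzero at $(p^0,\dots,p^0)$, with $p^0\in P$. It vanishes along $\Delta$, so it is nonzero on $D$. For $\zeta\in D\setminus\{0\}$, the vector $M/t$ at the profile $(p^0+t\zeta_i)_i$ tends, as $t\downarrow0$, to $(s_i-(p^0\cdot s_i)b)_i\ne0$. The derivative of $F$ along $\zeta$ is therefore this vector times some $k(\zeta)\ge0$. Projecting on $(b^\perp)^n$, we obtain a nonzero linear map $L$ of $D$ with
$$L\zeta=k(\zeta)\,s(\zeta).$$

The function $k=\zeta\cdot L\zeta/\sigma$ is smooth outside the origin. At a zero of $k$ we would have $dk=0$, and differentiating the last identity would give $L=0$. So $k>0$, and $L$ is invertible.

The form $\ell=L\zeta\cdot d\zeta=\frac12k\,d\sigma$ satisfies $\ell\wedge d\ell=0$. Here $d\ell$ is constant, $\ell$ takes every covector as a value, and $\dim D\ge3$. Hence $d\ell=0$, so $L$ is symmetric and $\ell=\frac12d(k\sigma)$. It follows that $k$ is constant, and $\sigma$ is quadratic.

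If $F$ is anonymous, the $\delta_i$ are equal. A permutation of the agents preserves $\eta$, so it adds a constant to $\psi$; the constant is zero because the permutation has finite order. A permutation-invariant positive definite quadratic form on $D$ can be written $\sum_i\zeta_i\cdot C\zeta_i$, with $C$ positive definite on $b^\perp$. Write $C=\sum_{h=2}^mc_hc_h^\top$, where the $c_h$ form a basis of $b^\perp$, and put $\pi_{ih}=c_h\cdot p_i$. Then $s_i=\sum_h(\pi_{ih}-\bar\pi_h)c_h$, and (8) is (4) in the basis $(b,c_2,\dots,c_m)$. ■

**Corollary 3** *For $n,m\ge3$, the M70 process is not an exact gradient process in any decentralized metric.*

**Proof** Let agent 1 have unit gradient $v$, and all the others $v'\ne v$. Under (3), $F_1=\frac{n-1}{n}(v-v')$. Agent 1's share of the total gain, measured in a basket $b$, is therefore $b\cdot v'/(b\cdot v+b\cdot v')$. For no $b$ is this constant, so the process is not of MDP type. ■

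Finally, the metric itself is determined, up to the choice of a utility index.

**Corollary 4** *In Proposition 6, suppose that all shares are positive. Then each $G_i^u$ equals $-\nabla^2\tilde u/(b\cdot\nabla\tilde u)$, where $\tilde u=\phi\circ u$ for a smooth function $\phi$ with $\phi'>0$, which may depend on $i$ and $u$.*

**Proof** Put $\rho_i=\gamma_i\,\nu(\nabla u_i)$, a function of $x_i$. By (12), $\alpha/g=-\mu^*\beta+\sum_i\delta_i\rho_i\,du_i$. Since $\beta$ is closed, $\sum_i\delta_i\,d\rho_i\wedge du_i$ vanishes on $\ker\alpha$.

Fix $u_1$ and $x_1$. Choose the other agents so that $y_2$ and $y_3$ are not proportional, and take $k\ne0$ orthogonal to both. As $F_2\ne0$, Lemma 1 lets us choose the Hessian of $u_2$ so that $\alpha(0,k,-k,0,\dots,0)\ne0$. Any vector $z_1$ can then be completed to $z\in\ker\alpha$ with $du_j(z)=0$ for all $j\ne1$. Hence $d\rho_1\wedge du_1=0$.

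Each indifference surface meets every line parallel to $\mathbf 1$ exactly once and transversally, so it is connected. Thus $\rho_1$ is a smooth function of $u_1$. Choosing $\phi$ with $-\phi''/\phi'$ equal to this function turns (6) into the stated formula. The other agents are treated in the same way. ■

## 7. Concluding remarks

In the Euclidean derivation of d'Aspremont and Tulkens, M70 is the closer relative of welfare maximization, and MDP requires a longer transformation of the problem. When the objective is held fixed, the order is reversed. With at least three agents and three commodities, a common numeraire and constant shares of the surplus are forced by ordinality and exactness. The M70 process fails because its implicit shares vary. Its weighted version (10) is exact, but is no longer ordinal.

The potential and the metric of Proposition 3 depend on the utility indices, and the metric involves second derivatives. Neither is needed to operate the MDP process, since the Hessians cancel in Lemma 3 and the factor $\kappa$ affects only the speed. Different indices thus give different potentials for the same exchange paths.

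The restriction $n\ge3$ in Proposition 6 is necessary. With two agents M70 is exact, although the computation in Corollary 3 shows that it is not of MDP type. The restriction $m\ge3$ is used in Lemma 4, where each agent needs two independent compensated trades. For two commodities, Propositions 1 to 4 apply as stated, but we have not established Propositions 5 and 6. Nor have we treated processes that depend on the agents' holdings as well as on their marginal valuations.
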